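# The *k*-anonymity cost of federated patient counts with missing or wrong identifier fields

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** HyperLogLog sketches let a hospital network count its distinct patients while putting only a bounded number of them at risk, provided that all hospitals use the same identifier for each patient. Often no such identifier exists. Patients are then recognized by fields such as name and birthdate, a few of which are missing or wrong in each record.

**Results:** We determine the resulting cost for one-round protocols. An identifier has $\ell$ fields with $q$ possible values each, and a patient has at most $d$ distinct records, each with at most $t$ wrong fields. We assume that suppressing any $w$ fields leaves a patient indistinguishable, on average, from at most $q^{w-\rho}$ other patients matching the query. These parameters and the relative error $\varepsilon$ are fixed while $q$ grows. Suppose that $\rho>4t$, and that $t=1$ or $\ell\ge dt$. For all but finitely many $\varepsilon$, the best composable sketch leaves $\Theta(k^{1/j})$ records with no anonymity, and the best message length of any one-round protocol is $k^{1/j}$ up to a factor $O(\log q)$. Here $j$ is the order of approximate inclusion–exclusion needed for error $\varepsilon$, and $k=\max(1,q^{jt-\rho})$ measures the anonymity left after suppressing $jt$ fields. When fields are only missing, we find the optimal order of the number of such records for every family of missingness patterns with $\rho>2t$.

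## 1 Introduction

Patients visit several hospitals, so adding up local counts overestimates the number who match a query (Weber, 2013). Yu and Weber (2020) proposed that each hospital send a HyperLogLog (HLL) sketch (Flajolet *et al.*, 2007), which a central party can merge without double counting. Accurate sketches of this kind necessarily leak (Desfontaines *et al.*, 2019). Tao *et al.* (2021) quantified the leak by computing the expected number of buckets that fail to be $k$-anonymous (Sweeney, 2002) within a hospital's background population. The method is attractive because, at fixed accuracy, this number stays bounded however many patients there are.

That analysis assumes that every patient has one stable identifier. For errors in identifiers, Tao *et al.* refer to record linkage (Durham *et al.*, 2010). Linkage methods compare records with each other, however, and a hospital building a sketch cannot see the records of other hospitals. It is therefore unclear whether bounded leakage survives without the assumption.

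Counting with near-duplicates has been studied in other settings. Zhang (2015) gave distributed protocols with several rounds. There are streaming algorithms for geometric data (Chen and Zhang, 2016, 2018; Tsikouras *et al.*, 2026), and upper and lower bounds for general metrics and similarity oracles (Liu and Zhang, 2026; Zhang, 2025). To our knowledge, this work does not determine the one-round cost for records with a few bad fields.

In this article, we find the exact exponent of that cost as the number of values per field grows. We assume that identifiers carry enough redundancy for almost all records to be linkable. The result covers arbitrary patterns of missing fields. It also covers wrong fields, if each record has at most one error or there are enough fields for a patient's errors to be disjoint. In these wrong-field cases, bounded leakage is possible exactly when the redundancy $\rho$ is at least $jt$, where $j$ is the order of inclusion–exclusion needed for the target accuracy. Below that threshold, every composable sketch exposes polynomially many records. Theorems 4.1 and 4.2 give the precise statements.

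Several ingredients come from earlier work. Linial and Nisan (1990) studied how well low-order intersections determine the size of a union. Hard instances with matching moments or marginals are standard (Chou *et al.*, 2021; Raskhodnikova *et al.*, 2009). Hashing each attribute separately, and analyzing the result with fractional covers, comes from join algorithms (Afrati and Ullman, 2010; Beame *et al.*, 2017). The closest work in technique is that of Kallaugher *et al.* (2018), who bound the sketch size for counting copies of one fixed hypergraph. Our lower bound adds an interpolation which shows that arbitrary messages can do no better than approximate inclusion–exclusion, even though the hospitals' inputs have detectable low-order correlations. Our upper bound attains this without knowing where the errors are.

## 2 Materials and methods

### 2.1 Setting and summary

Let $\Sigma$ be an alphabet of $q$ symbols and let $\bot$ be an extra blank symbol. The *cohort* consists of the $n$ patients matching a query. Patient $a$ has a true identifier $z_a\in\Sigma^\ell$. A *record* is a string in $(\Sigma\cup\{\bot\})^\ell$, and the distance between two strings is the number of fields in which they differ. Patient $a$ has a nonempty set $X_a$ of at most $d$ records. Put $X=\bigcup_aX_a$. We consider two models, for an integer $t\ge1$.

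- **Missing fields.** Distinct sets $F_1,\dots,F_N\subseteq[\ell]$ of size at most $t$, called *patterns*, are given. Let $\pi_h(z)$ be $z$ with the fields in $F_h$ blanked, and let $\mathcal S$ be the family of nonempty subsets of $[N]$ of size at most $d$. Then $X_a=\{\pi_h(z_a):h\in S_a\}$ for some $S_a\in\mathcal S$.
- **Wrong fields.** The members of $X_a$ are arbitrary records within distance $t$ of $z_a$. The positions of the errors are unknown.

The hospitals hold arbitrary subsets of $X$ whose union is $X$. In a *protocol*, hospital $h$ sends one message, computed from its records by a function $M_h$, and the central party outputs an estimate of $n$. All random choices are part of a public seed.

The protocol uses $s$ *bits* if, for every seed, each $M_h$ takes at most $2^s$ values. It is *composable* if, for every seed, $M_h(Y)$ and $M_h(Y')$ determine $M_h(Y\cup Y')$ for all sets of records $Y,Y'$. HLL is composable.

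All asymptotics are for $q\to\infty$. Constants may depend on $\ell,t,d$, the patterns, and the parameters $\rho,\varepsilon$ below. They do not depend on $n$ or on the number of hospitals. Our upper bounds hold for any number of hospitals, and our lower bounds need only $N$ of them.

### 2.2 Anonymity and inclusion–exclusion

#### 2.2.1 High-level overview

Suppose that $j$ hospitals each lack a different field. To count the patients they all share, they can suppress those $j$ fields and sketch what is left. This works if the remaining fields still identify a patient.

If the remaining fields are instead shared by $k$ patients, the hospitals can hash each of the $j$ fields to $k^{1/j}$ values, which is just enough to separate those patients. Each hospital must then try all $k^{1/j}$ values for the field it lacks, and its sketch grows by that factor. We show that the best protocol estimates the intersections it can afford in this way and then applies approximate inclusion–exclusion.

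#### 2.2.2 Formal description

A cohort has *redundancy* $\rho$ if, for every $U\subseteq[\ell]$,

$$\#\{(a,b):a\ne b,\ z_a\text{ and }z_b\text{ agree outside }U\}\le n\,q^{|U|-\rho}.\tag{1}$$

Thus, after $U$ is suppressed, the average patient lies in an anonymity set of size at most $1+q^{|U|-\rho}$. By Markov's inequality, $n\le cq^{\ell-\rho}$ uniformly random identifiers satisfy (1) with probability at least $1-2^\ell c$. For integer $\rho$, identifiers at pairwise distance greater than $\rho$ always satisfy it.

A protocol has *error* $\varepsilon\in(0,1)$ if, on every input whose cohort has redundancy $\rho$, its output is within $\varepsilon n$ of $n$ with probability at least $2/3$.

**Exposure.** Fix a seed, a composable function $M$ and a background set of records $A$. Call $x\in A$ *exposed* if $M(A\setminus\{x\})\ne M(A)$, and let $\mathrm{ex}_M(A)$ count the exposed records.

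For any query set $B\subseteq A$, an attacker who knows $A$ can merge $M(B)$ with $M(A\setminus\{x\})$. If $x$ is exposed, the result equals $M(A)$ exactly when $x\in B$. This is a variant of the test of Desfontaines *et al.* (2019), and it shows that an exposed record has no anonymity under any query. For HLL, an exposed record that matches the query gives a bucket that is not even 2-anonymous. The *exposure* of a composable protocol is $\max_{h,A}\mathbb E\,\mathrm{ex}_{M_h}(A)$, with the expectation over the seed.

**The exponent.** In the missing-field model, define the *cost* of $T\in\mathcal S$ by

$$\kappa(T)=\min\Big\{\max_{h\in T}\sum_{f\in F_h}(1-u_f)\ :\ u\in[0,1]^\ell,\ \sum_fu_f\le\rho\Big\}.\tag{2}$$

Here $u_f$ is the fraction of field $f$ that is suppressed. For $x\ge0$, the best error of inclusion–exclusion using only terms of cost at most $x$ is

$$E(x)=\min_{\gamma}\ \max_{S\in\mathcal S}\ \Big|1-\sum_{\emptyset\ne T\subseteq S,\ \kappa(T)\le x}\gamma_T\Big|.$$

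This is a nonincreasing step function, and ordinary inclusion–exclusion shows that it reaches 0. We call $\varepsilon$ *generic* if it is not one of the finitely many values of $E$, and we put

$$\kappa=\min\{x\ge0:E(x)<\varepsilon\}.\tag{3}$$

### 2.3 Influence of a single patient

We first bound how much one record can change one message.

**Lemma 2.1.** *Let $M$ be a function on sets of records and let $Z$ be a fixed set of records. Let $Y$ contain each element of a set $\Omega$ independently with probability $\alpha>0$. Let $I(x)$ be the total variation distance between the laws of $M(Z\cup Y\cup\{x\})$ and $M(Z\cup Y)$.*

1. *If $M$ takes at most $2^s$ values, then $\alpha\sum_{x\in\Omega}I(x)^2\le s$.*
2. *If $M$ is composable, then $\alpha\sum_{x\in\Omega}I(x)\le\mathbb E\,\mathrm{ex}_M(Y)$.*

*Proof.* Conditioned on $x\in Y$, the message $M(Z\cup Y)$ has the law of $M(Z\cup Y\cup\{x\})$. By Pinsker's inequality, the mutual information between the message and the indicator of $x\in Y$ is at least $2\alpha I(x)^2$ nats. The indicators are independent, so these informations sum to at most the entropy of the message. This proves the first part.

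If $M$ is composable, the equality $M(Y\cup\{x\})=M(Y)$ persists after merging with $Z$. Hence

$$I(x)\le P\big(M(Y\cup\{x\})\ne M(Y\setminus\{x\})\big).$$

The event on the right is independent of whether $x\in Y$. Multiplying its probability by $\alpha$ therefore gives the probability that $x$ is an exposed member of $Y$. Now sum over $x$. □

Next we bound the joint influence of one patient on several hospitals. We use the following generalized Hölder inequality (Finner, 1992; Friedgut, 2004). Suppose that $\psi_i\ge0$ depends only on the fields in $V_i$, and that weights $w_i>0$ satisfy $\sum_{i:f\in V_i}w_i\ge1$ for every field $f$. Then

$$\sum_{z\in\Sigma^\ell}\prod_i\psi_i(z)\le\prod_i\Big(\sum_{x\in\Sigma^{V_i}}\psi_i(x)^{1/w_i}\Big)^{w_i}.\tag{4}$$

**Lemma 2.2.** *Let $\rho>2t$, $\kappa(T)>0$ and $m\in\{1,2\}$. If $m=2$, assume also that $\rho\ge3t$ or that the patterns are pairwise disjoint. Suppose that functions $I_h:\pi_h(\Sigma^\ell)\to[0,1]$ satisfy $\sum_xI_h(x)^m\le\Gamma q^{\rho-|F_h|}$ for all $h\in T$, where $\Gamma\le q^{\kappa(T)}$. Then*

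$$q^{-\rho}\sum_{z\in\Sigma^\ell}\prod_{h\in T}I_h(\pi_h(z))\le\Gamma q^{-\kappa(T)}.$$

*Proof.* For a probability vector $y$ on $T$, put $L_f=\sum_{h:f\in F_h}y_h$. Linear programming duality applied to (2) gives

$$\kappa(T)=\max_{y,\ \theta\ge0}\Big[\sum_f\min(L_f,\theta)-\rho\theta\Big].$$

Take a maximizer. Since $\kappa(T)>0$ and $\sum_fL_f\le t$, we have $0<\theta<t/\rho<1/2$. Also $y_h\le\theta$ for every $h$. Otherwise, lowering $y_h$ to $\theta$ would leave the objective unchanged, and rescaling $(y,\theta)$ to restore $\sum_h y_h=1$ would increase it.

If $\rho\ge3t$, then $\theta\le1/3$. If the patterns are disjoint, the objective is linear on the polyhedron $\{\sum_h y_h=1,\ 0\le y_h\le\theta\}$, so we may take the maximizer to be a vertex. At a vertex each $y_h$ is $0$ or $\theta$, so $1/\theta$ is an integer and again $\theta\le1/3$. In every case, the weights $w_h=y_h/(1-\theta)$ are at most $1/m$.

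Apply (4) to the functions $I_h\circ\pi_h$, bounding those of weight zero by 1. Field $f$ receives total weight $(1-L_f)/(1-\theta)$. We cover its shortfall $(L_f-\theta)_+/(1-\theta)$ with the constant function 1 on that field. Since $I_h^{1/w_h}\le I_h^m$, the left side of the claim is at most $(\Gamma q^{\,b})^{1/(1-\theta)}$, where

$$\begin{aligned}b&=-\rho(1-\theta)+\sum_hy_h(\rho-|F_h|)+\sum_f(L_f-\theta)_+\\&=\rho\theta-\sum_f\min(L_f,\theta)=-\kappa(T).\end{aligned}$$

The claim follows because $\Gamma q^{-\kappa(T)}\le1$. □

### 2.4 Lower bound for the whole network

**Theorem 2.3.** *In the missing-field model, let $\rho>2t$ and let $\varepsilon$ be generic. Every composable protocol with error $\varepsilon$ has exposure $\Omega(q^\kappa)$. If moreover $\rho\ge3t$ or the patterns are pairwise disjoint, every protocol with error $\varepsilon$ uses $\Omega(q^\kappa)$ bits.*

*Proof.* A protocol must distinguish one record from none with probability at least $1/3$. This settles the case $\kappa=0$, so assume $\kappa>0$. Then $\rho<\ell$.

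*Step 1: two cohorts.* Let $E_-$ be the value of $E$ just to the left of $\kappa$. By genericity, $\varepsilon<E_-\le1$. Duality between the maximum norm and the 1-norm gives $\phi:\mathcal S\to\mathbb R$ with

$$\sum_S|\phi(S)|=1,\qquad\sum_S\phi(S)=E_-,\qquad\sum_{S\supseteq T}\phi(S)=0\ \text{ whenever }\kappa(T)<\kappa.\tag{5}$$

Let $\mu_1$ and $\mu_0$ be the positive and negative parts of $\phi$. Put $\lambda=2^{-\ell}q^{-\rho}/100$ and $\beta=(E_--\varepsilon)/(4N)$. Under hypothesis $i\in\{0,1\}$, independently generate

- for each $z\in\Sigma^\ell$ and $S\in\mathcal S$, a Poisson$(\lambda\mu_i(S))$ number of *planted* patients with identifier $z$ and pattern set $S$;
- for each $z$ and $h\in[N]$, a Poisson$(\lambda\beta)$ number of *local* patients with identifier $z$ and pattern set $\{h\}$.

Hospital $h$ holds the records of pattern $h$.

The cohort size is Poisson with mean $\lambda q^\ell\bar\mu_i\to\infty$, where $\bar\mu_1=(1+E_-)/2+N\beta$ and $\bar\mu_0=(1-E_-)/2+N\beta$. Both are at most 2, and

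$$(1-\varepsilon)\bar\mu_1-(1+\varepsilon)\bar\mu_0=(E_--\varepsilon)(1-\varepsilon/2)>0.$$

The left side of (1) has expectation $(\lambda\bar\mu_i)^2q^{\ell+|U|}\le2\lambda q^{|U|}\mathbb En$. By Markov's inequality, it exceeds $\frac12q^{|U|-\rho}\mathbb En$ with probability at most $0.04\cdot2^{-\ell}$. So the cohort has redundancy $\rho$ with probability at least $0.96-o(1)$.

For large $q$, comparing the protocol's output with a threshold therefore identifies each hypothesis with probability at least $0.6$. Let $Q_i$ be the joint law of the messages under hypothesis $i$, given the seed. Averaging over the seed,

$$\mathbb E\,\|Q_1-Q_0\|_1\ge0.4.\tag{6}$$

*Step 2: interpolation.* Fix the seed. The local records of hospital $h$ form a set $Y_h$ that contains each element of $\pi_h(\Sigma^\ell)$ independently, with probability

$$\alpha_h=1-\exp(-\lambda\beta q^{|F_h|})=\Theta(q^{|F_h|-\rho}).$$

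Given the planted patients, the messages are independent, with laws $\nu_1,\dots,\nu_N$. Adding a record $x$ at hospital $h$ changes $\nu_h$ by a signed measure $\Delta_h(x)$. Put $I_h(x)=\frac12\|\Delta_h(x)\|_1$.

For $\tau\in[0,1]$, let $Q_\tau$ be the law of the messages when planting uses $(1-\tau)\mu_0+\tau\mu_1$. If $K$ is Poisson and $\psi$ is bounded, the derivative of $\mathbb E\psi(K)$ with respect to the mean is $\mathbb E[\psi(K+1)-\psi(K)]$. One more planted patient $(z,S)$ replaces $\nu_h$ by $\nu_h+\Delta_h(\pi_h(z))$ for each $h\in S$. Expanding the product gives

$$\frac{dQ_\tau}{d\tau}=\lambda\sum_{T\in\mathcal S}\Big(\sum_{S\supseteq T}\phi(S)\Big)\sum_z\mathbb E\Big[\bigotimes_{h\in T}\Delta_h(\pi_h(z))\otimes\bigotimes_{h\notin T}\nu_h\Big],$$

where the expectation is over the planted patients. By (5), every term of cost less than $\kappa$ vanishes. The 1-norm is multiplicative over tensor products, so

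$$\Big\|\frac{dQ_\tau}{d\tau}\Big\|_1\le2^N\lambda\sum_{T:\kappa(T)\ge\kappa}\mathbb E\sum_z\prod_{h\in T}I_h(\pi_h(z)).\tag{7}$$

*Step 3: conclusion.* Take $m=1$ for exposure and $m=2$ for bits. Let $\Gamma$ be the maximum of $q^{|F_h|-\rho}\sum_xI_h(x)^m$ over all hospitals and all configurations of planted patients. If $\Gamma\le q^\kappa$, then Lemma 2.2 and (7) give

$$\|Q_1-Q_0\|_1=O(\Gamma q^{-\kappa}).$$

If $\Gamma>q^\kappa$, the same bound is trivial. By (6), the mean of $\Gamma$ over the seed is $\Omega(q^\kappa)$.

Finally, apply Lemma 2.1 with $Z$ the planted records of hospital $h$. For $m=2$ it gives $\Gamma=O(s)$. For $m=1$ it gives $\Gamma=O\big(\sum_h\mathbb E_{Y_h}\mathrm{ex}_{M_h}(Y_h)\big)$. Both claims follow. □

The proof shows that the exposure already occurs for $Y_h$, a background of uniformly random records.

## 3 Algorithms

### 3.1 Sampling by candidate keys

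Both algorithms rely on the fact that few patients can be confused with each other.

**Lemma 3.1.** *Let the cohort have redundancy $\rho>2r_0$, where $r_0$ is an integer. Call a string* mixed *if it is within distance $r_0$ of the identifiers of two different patients. Call a patient* crowded *if another patient's identifier is within distance $2r_0$ of theirs. The numbers of mixed strings and of crowded patients are both $O(nq^{2r_0-\rho})=o(n)$.*

*Proof.* By (1), at most $2^\ell nq^{\delta-\rho}$ pairs of patients are at distance $\delta$. Summing over $\delta\le2r_0$ bounds the crowded patients. A string within $r_0$ of both members of such a pair has at most $2r_0-\delta$ fields in which it differs from both. There are at most $3^\ell(q+1)^{2r_0-\delta}$ such strings. Multiply and sum over $\delta$. □

Our algorithms follow one scheme. A random map gives each string $c$ a key, and gives each record $x$ a set $\mathcal K(x)$ of at most $\Lambda$ *candidate keys*. The input gives each string a weight $W(c)\ge0$ and a label, good or bad. Neither depends on the random map, and the central party need not know the labels. We require:

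- **(a)** $W(c)$ can be computed from the records $x\in X$ with $\mathrm{key}(c)\in\mathcal K(x)$.
- **(b)** The bad strings have total weight $o(n)$.
- **(c)** $\displaystyle\sum_{c,c'\text{ good}}W(c)W(c')\,P\big(\mathrm{key}(c)=\mathrm{key}(c')\big)=O(n)$.

**Lemma 3.2.** *Assume (a)–(c) and $\Lambda\ge1$, and fix $\eta>0$. For large $q$, a composable sketch of $O(\Lambda)$ records estimates the total good weight to within $\eta n$ with probability at least $1-\eta$. Its exposure is $O(\Lambda)$.*

*Proof.* Hash the keys to independent uniform values $\sigma\in[0,1]$. The *priority* of a record is the least value among its candidate keys, or $\infty$ if it has none. Keep the $s_0$ records of least priority, breaking ties lexicographically.

Also keep the $O(1)$ smallest records under an independent ordinary hash. These give an estimate $\tilde n\in[|X|/2,2|X|]$ with probability at least $1-\eta/4$ (Bar-Yossef *et al.*, 2002). Both parts can be merged across hospitals. Removing a record that is not stored leaves the sketch unchanged, so only stored records are exposed.

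We may assume that $X$ is nonempty. Condition on a value of $\tilde n$ in the stated range, and put $p=\min(1,C/\tilde n)$ for a large constant $C$. The expected number of records of priority at most $p$ is at most $2C\Lambda$. With $s_0=\lceil8C\Lambda/\eta\rceil$, the merged sketch contains all of them with probability at least $1-\eta/4$. By (a), the central party can then compute

$$\frac1p\sum_cW(c)\,\mathbf 1\big[\sigma(\mathrm{key}(c))\le p\big].$$

For every value of the key map, the good part of this sum has mean equal to the total good weight. By (c), its variance is $\frac{1-p}{p}O(n)=O(n^2/C)$, since $\tilde n\le2dn$. The bad part is nonnegative and has mean $o(n)$ by (b). Chebyshev's and Markov's inequalities complete the proof. □

### 3.2 Sketch S1: missing fields

**Theorem 3.3.** *In the missing-field model with $\rho>2t$, some composable protocol with error $\varepsilon$ has exposure $O(q^\kappa)$ and uses $O(q^\kappa\log q)$ bits.*

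*Proof.* Let $n_T$ count the patients with $S_a\supseteq T$. By (3), a fixed linear combination of the $n_T$ with $\kappa(T)\le\kappa$ is within $E(\kappa)n$ of $n$, and $E(\kappa)<\varepsilon$. It suffices to estimate each such $n_T$ by Lemma 3.2 with a small enough $\eta$.

Take $u$ optimal in (2). For each field $f$, choose an independent uniformly random map $g_f$ from $\Sigma$ to a set of size $\lceil q^{1-u_f}\rceil$. The key of $c\in\Sigma^\ell$ is $(g_f(c_f))_f$. The candidates of a record of pattern $h\in T$ are obtained by hashing its visible fields and trying every hash value in its blank fields. Other records have no candidates. Thus we may take $\Lambda=2^tq^{\kappa}$.

Let $F=\bigcap_{h\in T}F_h$. Put $W(c)=q^{-|F|}$ if $\pi_h(c)\in X$ for every $h\in T$, and $W(c)=0$ otherwise. Then (a) holds. Call $c$ bad if it is mixed for $r_0=t$. Lemma 3.1 gives (b).

If a good string $c$ has positive weight, then all the records $\pi_h(c)$, $h\in T$, belong to one patient $a$. Hence $S_a\supseteq T$, and $c$ agrees with $z_a$ outside $F$. Conversely, each patient with $S_a\supseteq T$ who is not crowded gives exactly $q^{|F|}$ good strings of positive weight. So the total good weight is $n_T-o(n)$.

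The sum in (c) is therefore at most a sum over ordered pairs of patients. Each term is the probability that their identifiers get the same key after the fields in $F$ are replaced by independent uniform symbols. Identical patients contribute at most $n$ in total. Consider different patients whose identifiers differ, outside $F$, exactly in the set $U$. Their term is at most

$$2^{|F|}\prod_{f\in U\cup F}q^{u_f-1}\le2^tq^{\rho-|U\cup F|}.$$

By (1), there are at most $nq^{|U\cup F|-\rho}$ such pairs. Summing over $U$ proves (c). □

### 3.3 Sketch S2: wrong fields

For wrong fields the exponent has a closed form. Following Linial and Nisan (1990), consider the polynomial approximation problem

$$e_i(N)=\min\Big\{\max_{v=1,\dots,N}|P(v)-1|\ :\ \deg P\le i,\ P(0)=0\Big\}.$$

We have $e_0(N)=1$ and $e_N(N)=0$. Let $j(N,\varepsilon)$ be the least $i$ with $e_i(N)<\varepsilon$.

**Theorem 3.4.** *In the wrong-field model, let $\rho>4t$. Put $N=\min(d,\ell)$ if $t=1$, and $N=d$ otherwise. Let $j=j(N,\varepsilon)$ and $\kappa=\max(0,t-\rho/j)$. Some composable protocol with error $\varepsilon$ has exposure $O(q^\kappa)$ and uses $O(q^\kappa\log q)$ bits.*

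The new difficulty is that a few records need not determine the true identifier. We use any plausible identifier in its place and show that the variance stays bounded.

*Proof.* A *group* of *shape* $(i,J)$, where $1\le i\le d$, is a set $G$ of $i$ records of $X$ that lie within distance $t$ of a common string and fail to be unanimous exactly in the fields $J$. Its *center* $c(G)$ is the lexicographically first string that is within distance $t$ of every member and agrees with the members outside $J$. Such a string exists, because adopting a unanimous value never increases a distance. Let $n(i,J)$ count the pairs $(a,G)$ with $G\subseteq X_a$ of shape $(i,J)$.

*Step 1: reduction to group counts.* Write an optimal polynomial for $e_j(N)$ as $P(v)=\sum_{i=1}^j\gamma_i\binom vi$. If $N=d$, then

$$\sum_{i\le j}\gamma_i\sum_Jn(i,J)=\sum_aP(|X_a|),$$

which is within $e_j(N)n$ of $n$. So in this case we need only the shapes with $i\le j$.

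Otherwise $t=1$ and $N=\ell$. Put $v_a=1$ if $z_a\in X_a$. If not, let $v_a$ be the number of fields in which some record of $a$ is wrong. Then $1\le v_a\le\ell$. Let $m_a(J)$ be the sum of $(-1)^{|G|+1}$ over the groups $G\subseteq X_a$ with disagreement set $J$.

For $|J|\ge2$, such a group consists of a nonempty set of records wrong in $f$ for each $f\in J$, possibly together with $z_a$. Hence $m_a(J)=(-1)^{|J|+1}$ if $z_a\notin X_a$ and errors occur in every field of $J$, and $m_a(J)=0$ otherwise. It follows that

$$\sum_{|J|=i}m_a(J)=(-1)^{i+1}\binom{v_a}{i}\qquad(i\ge2).$$

Since $\sum_Jm_a(J)=1$, we also get $\sum_{|J|\le1}m_a(J)=v_a$. Thus $\sum_aP(v_a)$, which is within $e_j(N)n$ of $n$, is a fixed linear combination of the $n(i,J)$ with $|J|\le j$.

*Step 2: keys and weights.* Fix a required shape $(i,J)$. Put $u=\min(1,\rho/(jt))$ and $R=\lceil q^{1-u}\rceil$. The key of a string is obtained by hashing each field in $J$ to $[R]$ with an independent random map, leaving the other fields unchanged. The candidates of $x$ are the keys obtained from $\mathrm{key}(x)$ by changing at most $t$ fields in $J$. So $\Lambda=O(R^t)=O(q^\kappa)$.

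Let $W(c)$ be the number of groups of shape $(i,J)$ with center $c$, capped at $2^d$. Every member of such a group has $\mathrm{key}(c)$ as a candidate, which gives (a). Call $c$ bad if it is mixed for $r_0=2t$. Lemma 3.1 gives (b).

All records within distance $t$ of a good string belong to one patient, so the cap does not affect good strings. Every group within $X_a$ has a good center unless $a$ is crowded. The total good weight is therefore $n(i,J)-o(n)$.

*Step 3: error bound.* It remains to prove (c). The sum in (c) is the expected number of ordered pairs of groups whose centers are good and have the same key. For a group $G\subseteq X_a$ with a good center, let $D(G)$ be the set of fields in which $c(G)$ differs from $z_a$. By the Cauchy–Schwarz inequality applied at each key, we lose at most a factor $2^\ell$ by counting only pairs with the same set $D$.

Pairs from one patient contribute at most $4^dn$. Now take pairs from different patients whose centers differ exactly in $U$. Their keys agree with probability $R^{-|U|}$ if $U\subseteq J$, and never otherwise. The true identifiers agree outside $U\cup D$. By (1), these pairs contribute at most

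$$4^dn\,q^{|U\cup D|-\rho-(1-u)|U|}\le4^dn\,q^{\,u|J\setminus D|+|D|-\rho}.$$

So it suffices to show that every set $D$ that occurs satisfies

$$u|J\setminus D|+|D|\le\rho.\tag{8}$$

Suppose first that $i\le j$. The distances from the $i$ records to $z_a$ and to $c(G)$ sum to at most $2it$. A field in $D$ contributes at least $i$ to this sum, because each record differs there from at least one of the two strings. A field in $J\setminus D$ contributes at least 2, because some record differs there from both. Hence

$$2|J\setminus D|+i|D|\le2it.$$

Multiplying by $\rho/(2it)$ gives (8), since $u\le\rho/(it)$ and $\rho\ge2t$.

Suppose next that $t=1$ and $|J|\le j$. Then $|D|\le2$, so if $|J|\le2$ the left side of (8) is at most $4<\rho$. If $|J|\ge3$, the group contains three records that are wrong in three different fields. If there were a field $f\in D$, two of these records would agree with $z_a$ at $f$ and so differ from $c(G)$ there. Both would then equal $c(G)$ in all other fields, and so would be the same record. Therefore $D=\emptyset$, and (8) follows from $uj\le\rho$.

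Lemma 3.2 now estimates each of the finitely many required counts to within $\eta n$. Since $e_j(N)<\varepsilon$, a small enough $\eta$ proves the theorem. □

## 4 Results

Theorems 2.3 and 3.3 together give the following classification.

**Theorem 4.1 (missing fields).** *Fix any family of patterns, a redundancy $\rho>2t$ and a generic $\varepsilon$, and let $\kappa$ be given by (3). The least exposure of a composable protocol with error $\varepsilon$ is $\Theta(q^\kappa)$. If $\rho\ge3t$ or the patterns are pairwise disjoint, the least number of bits of any protocol with error $\varepsilon$ lies between $\Omega(q^\kappa)$ and $O(q^\kappa\log q)$.*

For wrong fields, the cost can be read directly from the anonymity of the cohort.

**Theorem 4.2 (wrong fields).** *Let $\rho>4t$, and suppose that $t=1$ or $\ell\ge dt$. Put $N=\min(d,\lfloor\ell/t\rfloor)$, and let $\varepsilon\in(0,1)$ differ from every $e_i(N)$. Define*

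$$j=j(N,\varepsilon),\qquad k=\max(1,q^{\,jt-\rho}).$$

*The least exposure of a composable protocol with error $\varepsilon$ is $\Theta(k^{1/j})$. The least number of bits of any protocol with error $\varepsilon$ lies between $\Omega(k^{1/j})$ and $O(k^{1/j}\log q)$.*

*Proof.* The upper bounds are Theorem 3.4. For the lower bounds, take $N$ disjoint patterns of size $t$. Every missing-field input for these patterns is also a wrong-field input.

For these patterns, (2) gives $\kappa(T)=\max(0,t-\rho/|T|)$. Averaging over $h\in T$ shows that the cost is at least this large, and spreading $u$ evenly over the missing fields attains it. So the sets of cost at most $x$ are those of size at most some $i$. Averaging over permutations of $[N]$, we may take $\gamma_T$ to depend only on $|T|$, and therefore $E(x)=e_i(N)$. Hence $\varepsilon$ is generic and $q^\kappa=k^{1/j}$. Apply Theorem 2.3. □

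Under the hypotheses of Theorem 4.2, bounded exposure is therefore possible if and only if $\rho\ge jt$. The same condition decides whether $q^{o(1)}$ bits suffice.

Buhrman *et al.* (1999) showed that the least degree of a polynomial approximating the OR of $N$ bits to within $\varepsilon\in[2^{-N},1/3]$ is $\Theta(\sqrt{N\log(1/\varepsilon)})$. Symmetrizing such a polynomial and subtracting its value at 0 at most doubles the error. So in this range of $\varepsilon$ the threshold is

$$jt=\Theta\big(t\sqrt{N\log(1/\varepsilon)}\big),$$

with absolute implied constants. Linking almost all records, by contrast, needs only $\rho>4t$, by Lemma 3.1.

When fields are only missing and the exponent is zero, existing sketches are enough.

**Corollary 4.3.** *In Theorem 4.1, suppose that $\kappa=0$ and that $\rho$ is not an integer. Then error $\varepsilon$ is achieved by $O(1)$ ordinary HLL sketches per hospital, each with $O(1)$ buckets.*

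*Proof.* If $\kappa(T)=0$, the set $U=\bigcup_{h\in T}F_h$ has $|U|<\rho$. For each $h\in T$, sketch the records of pattern $h$ with $U$ suppressed. By (1), all but $o(n)$ patients remain unique after suppression. So the intersection of these $|T|$ sets has size $n_T\pm o(n)$. This size is a signed sum of $O(1)$ union sizes, each at most $n$, and merged HLL sketches estimate each of them to within $\eta n$. Combine the estimates as in Theorem 3.3. □

Table 1 lists the critical errors for $t=1$. Above the listed error, exposure can be kept bounded. Below it, exposure must grow as a power of $q$.

**Table 1.** Critical relative error $e_{\lfloor\rho\rfloor}(N)$ with one bad field per record

| Redundancy | $N=3$ | $N=4$ | $N=5$ | $N=6$ | $N=7$ | $N=8$ |
|---|---|---|---|---|---|---|
| $2<\rho<3$ | 1/7 | 1/5 | 2/7 | 1/3 | 9/23 | 3/7 |
| $3<\rho<4$ | 0 | 1/15 | 1/9 | 1/7 | 1/6 | 7/33 |
| $4<\rho<5$ | 0 | 0 | 1/31 | 1/19 | 5/61 | 9/89 |

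*Note:* All rows apply to $N\le d$ patterns that each omit one field. The last row also applies to wrong fields, with $N=\min(d,\ell)$.

For example, take $\ell=d=3$ and $\rho=5/2$, so that cohorts have up to about $q^{1/2}$ patients. Let three hospitals each lack a different field. The polynomial $P(v)=\frac27v(4-v)$ takes the values $6/7,\ 8/7,\ 6/7$ at $v=1,2,3$, so HLL sketches with a bounded number of buckets achieve 15% error. At 14% error, every composable protocol has exposure $\Omega(q^{1/6})$, the cube root of the largest cohort size.

## 5 Discussion

Anonymity has two opposite effects here. Large anonymity sets protect the patients behind a released value. But if the fields on which several records agree are themselves $k$-anonymous, hospitals cannot use those fields to sample the same patients, and they must disclose more records to compensate.

Prevalence also matters, as it does in Tao *et al.* (2021). Suppose that a query selects a fraction $r$ of a uniformly random background $A$, independently of the identifiers. For cohorts of this density, $k$ has order $\max(1,r|A|q^{jt-\ell})$. Rare conditions are therefore cheaper to count.

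The results have several limits.

- The lower bounds concern one round. They do not apply to interactive protocols such as those of Zhang (2015).
- For wrong fields with $t\ge2$ and $\ell<dt$, we do not determine the exponent in general. The lower bound holds with $N=\lfloor\ell/t\rfloor$ and the upper bound with $N=d$, and the two may differ.
- The hard cohorts are random and satisfy (1). We do not claim the lower bounds under the stronger promise of a minimum distance between identifiers.
- Sketches S1 and S2 reveal the records they store. They minimize the order of the exposure, but they are not $k$-anonymous.
- Our constants grow at least exponentially in $\ell$ and $d$, and we have not tested the sketches on clinical data.

## 6 Conclusion

With a shared identifier, a federated count of any fixed accuracy needs to expose only a bounded number of patients. With missing or wrong fields this can fail, even when almost every record could be linked centrally. Under the hypotheses of Theorems 4.1 and 4.2, the optimal exposure is a power of $q$ whose exponent rises in steps as the target error falls. Approximate inclusion–exclusion determines where the steps occur, and the anonymity of the cohort determines their heights.

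## References

Afrati,F.N. and Ullman,J.D. (2010) Optimizing joins in a map-reduce environment. In: *Proc. EDBT*.

Bar-Yossef,Z. *et al.* (2002) Counting distinct elements in a data stream. In: *Proc. RANDOM*.

Beame,P. *et al.* (2017) Communication steps for parallel query processing. *J. ACM*, **64**(6).

Buhrman,H. *et al.* (1999) Bounds for small-error and zero-error quantum algorithms. In: *Proc. FOCS*.

Chen,D. and Zhang,Q. (2016) Streaming algorithms for robust distinct elements. In: *Proc. SIGMOD*.

Chen,J. and Zhang,Q. (2018) Distinct sampling on streaming data with near-duplicates. In: *Proc. PODS*.

Chou,C.-N. *et al.* (2021) Sketching approximability of all finite CSPs. arXiv:2105.01161.

Desfontaines,D. *et al.* (2019) Cardinality estimators do not preserve privacy. *Proc. Priv. Enh. Technol.*, **2019**, 26–46.

Durham,E. *et al.* (2010) Private medical record linkage with approximate matching. *AMIA Annu. Symp. Proc.*, **2010**, 182–186.

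Finner,H. (1992) A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, **20**, 1893–1901.

Flajolet,P. *et al.* (2007) HyperLogLog: the analysis of a near-optimal cardinality estimation algorithm. In: *Proc. Analysis of Algorithms*.

Friedgut,E. (2004) Hypergraphs, entropy, and inequalities. *Am. Math. Mon.*, **111**, 749–760.

Kallaugher,J. *et al.* (2018) The sketching complexity of graph and hypergraph counting. In: *Proc. FOCS*. arXiv:1808.04995.

Linial,N. and Nisan,N. (1990) Approximate inclusion-exclusion. *Combinatorica*, **10**, 349–365.

Liu,K. and Zhang,Q. (2026) Frequency moments in noisy streaming and distributed data under mismatch ambiguity. arXiv:2603.11216.

Raskhodnikova,S. *et al.* (2009) Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, **39**, 813–842.

Sweeney,L. (2002) k-Anonymity: a model for protecting privacy. *Int. J. Uncertain. Fuzziness Knowl. Based Syst.*, **10**, 557–570.

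Tao,Z. *et al.* (2021) Expected 10-anonymity of HyperLogLog sketches for federated queries of clinical data repositories. *Bioinformatics*, **37**, i151–i160.

Tsikouras,N. *et al.* (2026) MaxSketch: robust distinct counting in streams via random projections. arXiv:2605.15571.

Weber,G.M. (2013) Federated queries of clinical data repositories: the sum of the parts does not equal the whole. *J. Am. Med. Inform. Assoc.*, **20**, e155–e161.

Yu,Y.W. and Weber,G.M. (2020) Balancing accuracy and privacy in federated queries of clinical data repositories: algorithm development and validation. *J. Med. Internet Res.*, **22**, e18735.

Zhang,Q. (2015) Communication-efficient computation on distributed noisy datasets. In: *Proc. SPAA*.

Zhang,Q. (2025) Robust statistical analysis on streaming data with near-duplicates in general metric spaces. In: *Proc. PODS*. doi:10.1145/3725248.
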